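# A sharp local convergence threshold for Newton's method with small random errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be Fréchet-differentiable near a simple zero $x^*$ in the Euclidean space $\mathbb R^d$, with $\limsup_{x\to x^*}\|F'(x^*)^{-1}[F'(x)-F'(x^*)]\|\le\beta$. This center condition guarantees local convergence of Newton's method only for $\beta<1/2$. We show that the threshold jumps when the steps carry arbitrarily small independent relative errors with a bounded density. We find the new threshold $\beta_d$ in every dimension: $\beta_1=1/\sqrt2$, $\beta_2=0.6297\ldots$, and $\beta_d$ decreases to $1/\sqrt3$. For $\beta<\beta_d$ and every sufficiently small error level, the iterates converge linearly with probability tending to one as $x_0\to x^*$. We also obtain the exact worst-case rate in the limit of small errors. For $\beta_d<\beta<1$ there is an operator for which, at every sufficiently small error level, convergence from any $x_0\ne x^*$ has probability zero.

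*MSC:* 65H10; 65J15; 49M15; 60G42

*Keywords:* Newton-like method; Center condition; Random perturbation; Local convergence; Null Lagrangian

## 1. Introduction

We consider the approximation of a solution $x^*$ of the equation

$$F(x)=0,\tag{1}$$

where $F$ is a Fréchet-differentiable map from a ball about $x^*$ in $\mathbb R^d$ into $\mathbb R^d$, and $F'(x^*)$ is invertible. Vectors carry the Euclidean norm and matrices the induced norm. Open and closed balls are written $U(x,R)$ and $\bar U(x,R)$.

Chen and Yamamoto [3] and Argyros [1] analyzed the Newton-like methods

$$x_{n+1}=x_n-A(x_n)^{-1}F(x_n)\quad(n\ge0)\tag{2}$$

under center conditions that contain a constant term. For Newton's method, $A=F'$, the local condition [1, (81)] reads

$$\|F'(x^*)^{-1}[F'(x)-F'(x^*)]\|\le v_0(\|x-x^*\|)+\beta,\tag{3}$$

where we assume that $v_0(t)\to0$ as $t\to0$. The constant $\beta$ allows $F'$ to oscillate near the solution.

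If nothing but (3) is known, Theorem 6 of [1] covers $\beta<1/3$. The standard argument for generalized Newton methods (see Klatte and Kummer [8]) covers $\beta<1/2$, and this is best possible. Failure need not be exceptional: in Kummer's Lipschitz example [9] the method cycles from almost every starting point. Such behavior is usually excluded by a further hypothesis, such as semismoothness [11].

Here we ask whether the constant $1/2$ survives when the Newton steps are not exact. Let $u_1,u_2,\ldots$ be independent random vectors with a common bounded density $\rho$ that vanishes outside $U(0,1)$. For $\sigma>0$ define

$$s_n=-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n+s_n+\sigma\|s_n\|u_{n+1}\quad(n\ge0).\tag{4}$$

Thus each step has relative error at most $\sigma$. In a worst-case analysis of inexact steps, as in [5], such errors can only do harm. We show that random errors, however small, raise the threshold by a fixed amount.

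For $0<\beta<1$ put

$$q_d(\beta)=\prod_{k=0}^d\left[\frac{d-k}{d}\,\frac{\beta^2}{(1+\beta)^2}+\frac kd\,\frac{\beta^2}{(1-\beta)^2}\right]^{\binom dk/2^{d+1}},\tag{5}$$

and let $\beta_d$ solve $q_d(\beta)=1$. Then (see Remark 1)

$$\frac1{\sqrt2}=\beta_1>\beta_2=0.6297\ldots>\beta_3>\cdots,\qquad\lim_{d\to\infty}\beta_d=\frac1{\sqrt3}.\tag{6}$$

If $\beta<\beta_d$, then method (4) converges locally with high probability, at any prescribed rate $q\in(q_d(\beta),1)$, once $\sigma$ is small enough (Theorem 4). Neither $\beta_d$ nor $q_d(\beta)$ can be improved, even for gradients of strongly convex functions (Theorem 5). We do not decide the case $\beta=\beta_d$.

Sumi [12] and Huynh and Engquist [7] have used randomized Newton methods to obtain global convergence on smooth problems. We know of no earlier result that passes the constant $1/2$ under (3) alone.

Our main tool is a new matrix inequality (Theorem 2), which majorizes the logarithm of the error ratio by a linear combination of minors. The idea of exploiting the divergence structure of Jacobian minors comes from the calculus of variations (Ball [2], Dacorogna [4]), as does the oscillating construction in Theorem 5.

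## 2. Majorization of the Newton step

We first recall the deterministic situation. Neither Newton's method nor (4) changes when $F$ is multiplied on the left by an invertible matrix. So we may assume $x^*=0$ and $F(x)=x+g(x)$ with $g(x)=o(\|x\|)$. The Newton map is then

$$N(x)=x-F'(x)^{-1}F(x)=(I+g'(x))^{-1}\,[g'(x)x-g(x)].\tag{7}$$

Taking norms in (7) gives the following well-known fact.

**Theorem 1.** *If (3) holds with $\beta<1/2$, and $\beta/(1-\beta)<q<1$, then Newton's iterates satisfy $\|x_{n+1}-x^*\|\le q\|x_n-x^*\|$ for every $x_0$ sufficiently close to $x^*$.*

**Example 1.** Let $1/2\le\beta<1$ and $F(x)=x+\beta x^2\sin(1/x)$, $F(0)=0$. Then (3) holds with $v_0(t)=2\beta t$. The map $N$ is odd, and near $0$ the equation $N(x)=-x$ is equivalent to
$$2\beta\cos(1/x)-3\beta x\sin(1/x)=1.$$
This has a solution with $1/x\in[2k\pi,(2k+1)\pi]$ for every $k\ge1$. Hence 2-cycles accumulate at the zero.

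For sign vectors $\omega\in\{-1,1\}^d$ define

$$h(\pm1)=\frac{\beta^2}{(1\pm\beta)^2},\qquad m(\omega)=\frac1d\sum_{i=1}^dh(\omega_i),\qquad\Lambda=2^{-d-1}\sum_\omega\log m(\omega)=\log q_d(\beta).\tag{8}$$

**Remark 1.** The function $q_d$ increases continuously from $0$ to $\infty$, so $\beta_d$ is well defined. A mean of $d+1$ numbers is the average of the means obtained by omitting one of them. By strict concavity of the logarithm, $q_d<q_{d+1}$. Direct computation and the law of large numbers give
$$q_1=\frac{\beta}{\sqrt{1-\beta^2}},\qquad q_2^4=\frac{\beta^4(1+\beta^2)}{(1-\beta^2)^3},\qquad\lim_{d\to\infty}q_d=\frac{\beta\sqrt{1+\beta^2}}{1-\beta^2}<\frac\beta{1-\beta}.$$
This proves (6). Since $q_2^4=28/27$ at $\beta^2=2/5$, we have $\beta_d<\sqrt{2/5}<7/11$ for $d\ge2$.

For a real $d\times d$ matrix $V$ with $\|V\|\le1$, put $D_\omega=\operatorname{diag}(\omega)$ and

$$P_V(\omega)=2^{-d}\det(I+D_\omega V)=2^{-d}\sum_{J\subseteq\{1,\ldots,d\}}\det V_J\prod_{i\in J}\omega_i.\tag{9}$$

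Here $V_J$ is a principal submatrix and $\det V_\emptyset=1$. These numbers sum to one. They are nonnegative because $I+tD_\omega V$ is invertible for $0\le t<1$. They form the determinantal distribution with kernel $(I-V)/2$; see Poinas [10, Proposition 2.4].

Given a unit vector $e$, write $V$ in an orthonormal basis whose first vector is $e$, and define

$$L(V,e)=\frac12\sum_\omega P_V(\omega)\left[\log m(\omega)+\frac{h(\omega_1)}{m(\omega)}-1\right].\tag{10}$$

The coefficient of $\det V_J$ in (10) depends only on $|J|$ and on whether $1\in J$. Hence $L$ is a linear combination of the coefficients of the characteristic polynomials of $V$ and $(I-ee^T)V(I-ee^T)$. It is therefore a polynomial in $(V,e)$ and does not depend on the other basis vectors.

By symmetry, the average of $h(\omega_1)/m(\omega)$ over all $\omega$ is $1$. Thus $L(V,e)$ equals $\Lambda$ plus a fixed linear combination of minors of $V$ of positive order.

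We need two elementary estimates.

**Lemma 1.** *Let $1<r\le9/2$, $1\le w\le r$, $\lambda=(w^2-1)/(r^2-1)$ and $\Delta=1-r^\lambda/w$. Then*

$$\Delta\ge\frac{(w-1)(r-w)}{rw}\tag{11}$$

*and*

$$\Delta\ge\frac{(r^2-w^2)(w^2-1)}{2rw^2}\left(\frac{w-1}{w+1}\right)^2.\tag{12}$$

**Proof.** We may assume $0<\lambda<1$. Put $k=2r/(r+1)$ if $r\le7/2$, and $k=7/4$ otherwise. We have $\log r\ge2(r-1)/(r+1)$ and $\log(7/2)>5/4$, and $r\log r/(r-1)$ is increasing. Hence
$$\frac{2r}{r+1}\le k\le\frac{r\log r}{r-1}.$$
Write $r=\exp(2\tau)$. Since $t^{-1}\sinh t$ is increasing,
$$\frac{(r-r^\lambda)/(1-\lambda)}{(r^\lambda-1)/\lambda}=\sqrt r\,\frac{\sinh((1-\lambda)\tau)/(1-\lambda)}{\sinh(\lambda\tau)/\lambda}\ge\frac{\sqrt r\,\tau}{\sinh\tau}=\frac{r\log r}{r-1}\ge k.$$
Therefore $r^\lambda\le1+(r-1)\lambda/[\lambda+k(1-\lambda)]$. Equivalently,

$$\Delta\ge\frac{(w-1)(r-w)}w\,\Theta,\qquad\Theta=\frac{k(r+w)-w-1}{kr^2-1-(k-1)w^2}.\tag{13}$$

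The inequality $\Theta\ge1/r$ is equivalent to $(k-1)w(r+w)\ge r-1$, which holds because $k-1\ge(r-1)/(r+1)$. This gives (11).

Next, $(w+1)/(r+w)\le(r+1)/(2r)$ implies
$$\Theta\ge\frac{r+w}{2rH},\qquad H=\frac{kr^2-1-(k-1)w^2}{(2k-1)r-1}.$$
By (13), estimate (12) follows once $(w-1)^2H\le w(w+1)$. For our two choices of $k$, the number $H$ equals
$$\frac{2r^2+2r+1-w^2}{3r+1}\quad\text{and}\quad\frac{7r^2-4-3w^2}{10r-4},$$
respectively. Both expressions increase with $r$. Evaluating them at $r=7/2$ and $r=9/2$, we get $H\le(138-3w^2)/41$ in both cases. Finally, the identity
$$41w(w+1)-(w-1)^2(138-3w^2)=(w-3.8)^2(3w^2+16.8w-9.64)+1.144w+1.2016,$$
in which the decimals are exact, has a positive right side for $w\ge1$. □

**Lemma 2.** *Let $0<\beta\le7/11$, $r=(1+\beta)/(1-\beta)$, and let $a,b\ge0$ satisfy $a+b=1$. For real $\theta,\phi$ put*
$$p_0=\frac{\mathrm e^{i\theta}+\beta}{\sqrt{1-\beta^2}},\qquad p_1=\frac{\mathrm e^{i\phi}-\beta}{\sqrt{1-\beta^2}}.$$
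*Then*

$$\frac{|ap_0+bp_1|}{a|p_0|^2+b}\le r^{-(a\cos\theta)/2}\,|p_1|^b.\tag{14}$$

**Proof.** Write $r=\mathrm e^{2\tau}$, so that $r\le9/2$ and $\sinh\tau=\beta/\sqrt{1-\beta^2}$. Reflecting $p_0$ and $p_1$ into the upper half-plane does not change the right side of (14) and does not decrease the left side. So let
$$p_0=\mathrm e^{\xi+i\alpha_0},\qquad p_1=\mathrm e^{-\zeta+i\alpha_1},\qquad\alpha_0,\alpha_1\in[0,\pi].$$
From $|p_0|^2-1=2\sinh\tau\operatorname{Re}p_0$ and $1-|p_1|^2=2\sinh\tau\operatorname{Re}p_1$ we obtain

$$\sinh\xi=\sinh\tau\cos\alpha_0,\qquad\sinh\zeta=\sinh\tau\cos\alpha_1.\tag{15}$$

In particular $|\xi|,|\zeta|\le\tau$.

Put $w=\mathrm e^{\tau+\xi}$ and $\lambda=(1+\cos\theta)/2$. Then $w^2=1+\lambda(r^2-1)$, and $r^{(\cos\theta)/2}=(1-\Delta)\mathrm e^\xi$ with $\Delta\ge0$ as in Lemma 1. Define
$$S=a\mathrm e^\xi+b\mathrm e^{-\zeta},\qquad T=a(1-\Delta)\mathrm e^\xi+b\mathrm e^\zeta,\qquad t=\sin\frac{\alpha_0-\alpha_1}2.$$
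By the arithmetic–geometric mean inequality, the right side of (14) is at least $1/T$.

Since $|ap_0+bp_1|^2=S^2-4ab\,\mathrm e^{\xi-\zeta}t^2$ and $T\ge b\mathrm e^\zeta$, we have
$$T|ap_0+bp_1|\le TS-2ab^2\mathrm e^\xi t^2/S.$$
Using $a+b=1$, we also have
$$a\mathrm e^{2\xi}+b-TS=a\mathrm e^\xi\,[S\Delta-2b(\cosh\zeta-\cosh\xi)].$$
It is therefore enough to prove

$$S\Delta+\frac{2b^2t^2}S\ge2b(\cosh\zeta-\cosh\xi).\tag{16}$$

This is clear if $|\zeta|\le|\xi|$.

*Case $\zeta<-|\xi|$.* The function $y^2+1-2y\cosh\xi$ decreases on $(0,1]$. Hence (11) gives
$$2\mathrm e^\zeta(\cosh\zeta-\cosh\xi)\le2\mathrm e^{-\tau}(\cosh\tau-\cosh\xi)=\frac{(w-1)(r-w)}{rw}\le\Delta.$$
Since $S\ge b\mathrm e^{-\zeta}$, we obtain (16).

*Case $\zeta>|\xi|$.* Now $\alpha_1<\alpha_0$ and $t>0$. With $\alpha=(\alpha_0+\alpha_1)/2$, (15) gives
$$\cosh\zeta-\cosh\xi=(\sinh\zeta-\sinh\xi)\tanh\frac{\zeta+\xi}2\le2t\sinh\tau\sin\alpha\,\frac{w-1}{w+1}.$$
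The left side of (16) is at least $2bt\sqrt{2\Delta}$. So it suffices to show

$$\Delta\ge2\sinh^2\tau\,\sin^2\alpha\left(\frac{w-1}{w+1}\right)^2.\tag{17}$$

If $\xi\ge0$, then $\alpha\le\alpha_0\le\pi/2$, so
$$2\sinh^2\tau\sin^2\alpha\le\cosh2\tau-\cosh2\xi=\frac{(r^2-w^2)(w^2-1)}{2rw^2},$$
and (17) follows from (12).

If $\xi<0$, then $w<\sqrt r<3$. The function $(w-1)/(w+1)^2$ increases on $[1,3]$, so
$$(r-1)^2\frac{w-1}{(w+1)^2}\le(\sqrt r-1)^3\le2(\sqrt r-1)\le\frac{2(r-w)}w.$$
Since $2\sinh^2\tau=(r-1)^2/(2r)$, (17) now follows from (11). □

We can now prove the majorization on which the convergence analysis rests.

**Theorem 2.** *Let $0<\beta<1$, and assume $\beta\le7/11$ if $d\ge2$. For every real $d\times d$ matrix $V$ with $\|V\|\le1$ and every unit vector $e$,*

$$\|(I+\beta V)^{-1}\beta Ve\|\le\exp L(V,e).\tag{18}$$

**Proof.** For $d=1$, the arithmetic–geometric mean inequality gives
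$$\exp L=\beta(1+\beta)^{-(1+V)/2}(1-\beta)^{-(1-V)/2}\ge\frac{\beta}{1+\beta V},$$
which implies (18). For $d\ge2$, put $z=(I+\beta V)^{-1}e$ and $y=e-z=\beta Vz$. We must bound $\|y\|$, and we may assume $y\ne0$.

*Step 1: matrices of order two.* Let $V$ be $2\times2$, let $e$ be the first basis vector, and let $\mu$ be any positive function on $\{-1,1\}^2$ with $\mu(1,-1)=\mu(-1,1)$. We claim that

$$\log\|y\|^2\le\sum_\omega P_V(\omega)\left[\log\mu(\omega)+\frac{h(\omega_1)}{\mu(\omega)}-1\right].\tag{19}$$

Choose a rank-one matrix $Z$ with $Zz=0$. Along the segment of matrices $V+tZ$ of norm at most one, $y$ is constant and the right side of (19) is affine in $t$. It suffices to treat the endpoints, so we may assume $\|V\|=1$.

Identify $\mathbb R^2$ with $\mathbb C$ and $e$ with $1$. Then $Vv=a\mathrm e^{i\theta}v+b\mathrm e^{i\phi}\bar v$ with $a,b\ge0$ and $a+b=\|V\|=1$. The diagonal entries of $V$ are $a\cos\theta\pm b\cos\phi$, and $\det V=a-b$. Thus
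$$P_V(\pm1,\pm1)=\frac{a(1\pm\cos\theta)}2,\qquad P_V(\pm1,\mp1)=\frac{b(1\pm\cos\phi)}2.$$
Combine the two terms of (19) with $\omega_1\ne\omega_2$, and use $\log\mu+t/\mu-1\ge\log t$. Since $h(\pm1)=r^{\mp1}\beta^2/(1-\beta^2)$, the right side of (19) is at least
$$\log\frac{\beta^2}{1-\beta^2}-a\cos\theta\log r+b\log|p_1|^2,$$
in the notation of Lemma 2. On the other hand,
$$y=\frac{\beta Ve+\beta^2(\det V)e}{\det(I+\beta V)}=\frac\beta{\sqrt{1-\beta^2}}\;\frac{ap_0+bp_1}{a|p_0|^2+b}.$$
Hence (19) follows from (14). The choice $\mu=m$ proves (18) for $d=2$.

*Step 2: $d\ge3$.* By continuity we may assume $\|V\|<1$. Choose the basis so that $y$, and hence $z$, lies in the span of the first two vectors. Split $V$ into blocks $V_{ij}$ according to $\mathbb R^d=\mathbb R^2\oplus\mathbb R^{d-2}$, and split $\omega=(\omega',\omega'')$ likewise. Then $V_{21}z=0$.

Fix $\omega''$, put $D=D_{\omega''}$, and define
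$$\tilde V=V_{11}-V_{12}(I+DV_{22})^{-1}DV_{21}.$$
Schur's determinant formula gives

$$P_V(\omega',\omega'')=P_{V_{22}}(\omega'')\,P_{\tilde V}(\omega').\tag{20}$$

For $v\in\mathbb R^2$ let $v''=-(I+DV_{22})^{-1}DV_{21}v$. Then $V(v,v'')=(\tilde Vv,-Dv'')$, and so
$$\|\tilde Vv\|^2+\|v''\|^2\le\|v\|^2+\|v''\|^2.$$
Thus $\|\tilde V\|\le1$. Moreover, $V_{21}z=0$ implies $(I+\beta\tilde V)z=e$, so $\tilde V$ produces the same vector $y$ as $V$.

Apply (19) to $\tilde V$ with $\mu(\omega')=m(\omega',\omega'')$. Multiply by $P_{V_{22}}(\omega'')$ and sum over $\omega''$. By (20), the result is $\log\|y\|^2\le2L(V,e)$. □

**Remark 2.** Let $\beta$ be as in Theorem 2. Let $B$ be a random matrix with $\|B\|\le\beta$, all of whose minors of positive order have mean zero. These are centered determinant preserving matrices in the sense of [6]. Examples are combinations of fixed rank-one matrices with independent centered coefficients, which arise when a Jacobian is subsampled. The property is independent of the basis by the Cauchy–Binet formula, so (18) gives
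$$\mathbb E\log\|(I+B)^{-1}Be\|\le\log q_d(\beta).$$
Equality holds for $e=d^{-1/2}(1,\ldots,1)$ and $B=\beta D_\omega$ with uniformly random signs.

## 3. Local convergence of the perturbed method

The Jacobians met by method (4) nearly satisfy the hypothesis of Remark 2. This is a form of the classical weak continuity of minors [2,4].

**Lemma 3.** *For each $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, $d$ and $\rho$, with the following property. Let $g:\mathbb R^d\to\mathbb R^d$ be $1$-Lipschitz, and let $M$ be a minor of positive order in any orthonormal basis. Then, for all $z\in\mathbb R^d$ and $t>0$,*

$$|\mathbb E\,M(g'(z+tu_1))|\le\delta+\frac{C_\delta}t\sup_{U(z,t)}\|g\|.\tag{21}$$

**Proof.** After rescaling, $z=0$ and $t=1$. Choose $\rho_1\in C_c^\infty(U(0,1))$ with $\int|\rho-\rho_1|\le\delta$. All minors of $g'$ are bounded by one, so replacing $\rho$ by $\rho_1$ changes the expectation by at most $\delta$.

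Expand $M(g')$ along a row, say that of $g_i$, with cofactors $M_l$. The Piola identity $\sum_l\partial_lM_l=0$ gives $M(g')=\sum_l\partial_l(g_iM_l)$. For Lipschitz $g$ this holds in the sense of distributions, by mollification. Hence
$$\left|\int\rho_1M(g')\right|\le\sqrt d\,\sup_{U(0,1)}\|g\|\int\|\nabla\rho_1\|.\qquad\square$$

The next result is uniform in $F$ and uses no continuity of $F'$. In it, $x^*$ need only be an approximate zero. We write $\mathcal F_n$ for the sigma-field generated by $u_1,\ldots,u_n$.

**Theorem 3.** *Let $0<\beta<\beta_d$ and $q_d(\beta)<q<1$. There are constants $\sigma_0,\kappa,C>0$, depending only on $d,\beta,q,\rho$, and for each $\sigma\in(0,\sigma_0]$ there is $\gamma>0$, with the following property.*

*Let $F:\bar U(x^*,R)\to\mathbb R^d$, let $A$ be an invertible matrix, and let $\varepsilon\ge0$. Assume that $g(x)=A^{-1}F(x)-(x-x^*)$ satisfies*

$$\|g(x)-g(y)\|\le\beta\|x-y\|,\qquad\|g(x)\|\le\gamma\max\{\|x-x^*\|,\varepsilon\}\tag{22}$$

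*on $\bar U(x^*,R)$. Let $K>1$ and $K\|x_0-x^*\|\le R$, and let $F$ be differentiable at $x_0$. Then, with probability at least $1-CK^{-\kappa}$, the iterates (4) are well defined and satisfy*

$$\|x_n-x^*\|\le Kq^n\|x_0-x^*\|\tag{23}$$

*for all $n\le n_*$, where $n_*\le\infty$ is the first index with $\|x_{n_*}-x^*\|\le\varepsilon$.*

**Proof.** We may take $x^*=0$ and $A=I$. Extend $g$ to $\mathbb R^d$ by composing it with the metric projection onto $\bar U(0,R)$. This preserves (22). It does not affect trajectories satisfying (23), since they stay in $U(0,R)$.

We shall choose $\gamma\le\sigma\le1/2$. Since $\beta<3/4$, for $n<n_*$ we have

$$\tfrac14\|x_n\|\le\|s_n\|\le6\|x_n\|.\tag{24}$$

So, given $\mathcal F_n$, the point $x_{n+1}$ has a density. Almost surely it is nonzero and, by Rademacher's theorem, a point of differentiability.

Put
$$V_n=g'(x_n)/\beta,\qquad\hat x_n=\frac{x_n}{\|x_n\|},\qquad z_{n+1}=x_n+s_n,\qquad W_n=\log\frac{\|x_{n+1}\|}{\|x_n\|}.$$
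Let $e_0=\hat x_0$. For $n\ge1$ let $e_n=z_n/\|z_n\|$, or a fixed unit vector if $z_n=0$. Unlike $\hat x_n$, the vector $e_n$ is $\mathcal F_{n-1}$-measurable.

Let $C_0$ bound both $|L(V,e)|$ and its Lipschitz constant in $e$, for $\|V\|\le1$ and $\|e\|=1$. Put
$$\eta_n=C_0\|\hat x_n-e_n\|\le2C_0,\qquad\delta=\tfrac13(\log q-\Lambda)>0.$$

*Step 1: a pathwise bound.* We claim that, if $\sigma_0$ is small enough, then

$$W_n+\eta_{n+1}\le L(V_n,\hat x_n)+\delta\le L(V_n,e_n)+\eta_n+\delta\qquad(n<n_*).\tag{25}$$

The second inequality follows from the definition of $\eta_n$. For the first, Theorem 2 applies by Remark 1. Together with (7) and (24) it gives
$$\|x_{n+1}\|\le[\exp L(V_n,\hat x_n)+4\gamma+6\sigma]\,\|x_n\|.$$
Hence $W_n\le L(V_n,\hat x_n)+10\sigma\exp C_0$.

If $\|z_{n+1}\|\ge\sqrt\sigma\|x_n\|$, then
$$\eta_{n+1}\le2C_0\frac{\|x_{n+1}-z_{n+1}\|}{\|z_{n+1}\|}\le12C_0\sqrt\sigma,$$
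and (25) holds for small $\sigma$. Otherwise $W_n\le\log(7\sqrt\sigma)\le-3C_0$ for small $\sigma$. In that case $W_n+\eta_{n+1}\le-C_0$, and (25) holds again.

Define $X_j=L(V_j,e_j)-\Lambda-2\delta$ for $j\le n_*$, and $X_j=0$ for $j>n_*$. Summing (25), and using $\eta_0=0$ and $X_0\le2C_0$, we obtain

$$\log\frac{\|x_n\|}{\|x_0\|}\le n\log q+2C_0+\sum_{j=1}^{n-1}X_j\qquad(1\le n\le n_*).\tag{26}$$

*Step 2: the drift.* Let $j\ge1$. On the $\mathcal F_{j-1}$-measurable event $\{j\le n_*\}$, we have $x_j=z_j+tu_j$ with $t=\sigma\|s_{j-1}\|$. By (24),
$$t\ge\tfrac14\sigma\|x_{j-1}\|,\qquad U(z_j,t)\subseteq U(0,10\|x_{j-1}\|).$$
Thus (22) gives $t^{-1}\sup_{U(z_j,t)}\|g\|\le40\gamma/\sigma$.

Apply Lemma 3 to $g/\beta$, conditionally on $\mathcal F_{j-1}$, in a basis starting with $e_j$. By choosing $\gamma/\sigma$ small we can make the conditional means of all minors of $V_j$ of positive order uniformly as small as we wish. We choose it so that, on this event,
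$$\mathbb E[L(V_j,e_j)\mid\mathcal F_{j-1}]\le\Lambda+\delta,\quad\text{that is,}\quad\mathbb E[X_j\mid\mathcal F_{j-1}]\le-\delta.$$

*Step 3: conclusion.* We have $|X_j|\le C_1:=2C_0+2\delta$. Put $\kappa=\delta/C_1^2$. Since $\exp t\le1+t+t^2$ for $|t|\le1$, the sequence $\exp(\kappa\sum_{j=1}^nX_j)$ is a positive supermartingale starting from $1$. The maximal inequality gives
$$\mathbb P\Big(\sup_n\sum_{j=1}^nX_j>\log K-2C_0\Big)\le\exp(2\kappa C_0)\,K^{-\kappa}.$$
Outside this event, (26) implies (23). □

Our main local result follows.

**Theorem 4.** *Let $0<\beta<\beta_d$ and $q_d(\beta)<q<1$. There are constants $\sigma_0,\kappa,C>0$, depending only on $d,\beta,q,\rho$, with the following property. If $F$ is as in (1) and satisfies (3), and if $0<\sigma\le\sigma_0$, then there is $R>0$ such that for every $x_0\in U(x^*,R)$, with probability at least*

$$1-C\left(\frac{\|x_0-x^*\|}R\right)^\kappa,\tag{27}$$

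*the sequence (4) is well defined, stays in $U(x^*,R)$, and satisfies*

$$\|x_n-x^*\|\le Rq^n\quad(n\ge0).\tag{28}$$

**Proof.** The case $x_0=x^*$ is trivial. Choose $\beta'\in(\beta,\beta_d)$ with $q_d(\beta')<q$, and take the constants of Theorem 3 for $\beta'$ and $q$. Let $A=F'(x^*)$ and $\varepsilon=0$.

For small $R$, the first condition in (22) holds with $\beta'$, by (3) and the mean value inequality. The second holds because $F$ is differentiable at $x^*$. Now apply Theorem 3 with $K=R/\|x_0-x^*\|$, noting that $n_*=\infty$ almost surely. □

We next show that the threshold and the rate are exact.

**Theorem 5.** *For every $d\ge1$ and $0<\beta<1$ there is a Fréchet-differentiable map $F:\mathbb R^d\to\mathbb R^d$ with the following properties.*

(a) *$F$ is the gradient of a strongly convex function and is $C^\infty$ away from $0$. Moreover, $F(0)=0$, $F'(0)=I$, and $\|F'(x)-I\|\le\beta$ for all $x$.*

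(b) *Let $0<q<q_d(\beta)$. For all sufficiently small $\sigma>0$ and all $x_0\ne0$, the iterates (4) satisfy*
$$\liminf_{n\to\infty}\|x_n\|^{1/n}\ge q\quad\text{almost surely on the event }\{x_n\to0\}.$$

*In particular, if $\beta>\beta_d$, then for all sufficiently small $\sigma>0$ and all $x_0\ne0$ the probability of convergence to the zero of $F$ is $0$.*

**Proof.** *Step 1: construction.* For each $j\ge2$ choose finitely many disjoint closed cubes of diameter at most $4^{-j}$ in the shell $2^{-j-1}<\|x\|<2^{-j}$, covering all but a fraction $1/j$ of its volume. Choose also a smooth periodic function $\Psi_j$ with $|\Psi_j''|\le1$, and with $|\Psi_j''|=1$ outside a fraction $1/j$ of a period.

For each such cube $Q$, with center $x_Q$, choose an orthonormal basis $f_1,\ldots,f_d$ with $\langle f_i,x_Q\rangle=\|x_Q\|/\sqrt d$ for all $i$. Let $\chi_Q$ be a smooth function with values in $[0,1]$ and support in $Q$, equal to $1$ on an open set that fills all but a fraction $1/j$ of $Q$. Define
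$$G_Q(x)=(1-1/j)\,\beta\,t^2\chi_Q(x)\sum_{i=1}^d\Psi_j(\langle x,f_i\rangle/t).$$
As $t\to0$, we have $\nabla G_Q=O(t)$ and
$$G_Q''(x)=(1-1/j)\,\beta\,\chi_Q(x)\sum_{i=1}^d\Psi_j''(\langle x,f_i\rangle/t)\,f_if_i^T+O(t).$$
Fix $t=t_Q$ so small that $\|\nabla G_Q\|\le4^{-j}$ and $\|G_Q''\|\le\beta$, and so that all $d$ numbers $\Psi_j''(\langle x,f_i\rangle/t)$ belong to $\{-1,1\}$ outside a fraction $2d/j$ of $Q$.

Let $G=\sum_QG_Q$, $g=\nabla G$ and $F(x)=x+g(x)$. The sum is locally finite away from $0$, and $\|g(x)\|\le4\|x\|^2$. This gives (a).

*Step 2: the Newton map.* By construction there is a set $E$, whose complement has Lebesgue density zero at the origin, with the following property. For each $x\in E$ there are signs $\omega_i$ and an orthonormal basis $(f_i)$ such that, uniformly as $x\to0$,
$$g'(x)=\beta\sum_i\omega_if_if_i^T+o(1),\qquad\langle x/\|x\|,f_i\rangle=d^{-1/2}+o(1).$$
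By (7), $\|N(x)\|^2/\|x\|^2=m(\omega)+o(1)$ on $E$.

Define
$$L_0(V)=\frac12\sum_\omega P_V(\omega)\log m(\omega).$$
Because $m$ is symmetric, $L_0$ equals $\Lambda$ plus a linear combination of the sums of principal minors of orders $1,\ldots,d$. So it is independent of the basis. Also $P_{D_\omega}$ is the point mass at $\omega$, whence $L_0(D_\omega)=\frac12\log m(\omega)$. Consequently,

$$\log\frac{\|N(x)\|}{\|x\|}=L_0(g'(x)/\beta)+o(1)\qquad(x\in E,\ x\to0).\tag{29}$$

*Step 3: the iteration.* Fix a small $\sigma>0$, and let $r=(1+\beta)/(1-\beta)$. By (a),
$$r^{-1}\|x_n\|\le\|s_n\|\le r\|x_n\|.$$
Given $\mathcal F_n$, the vector $x_{n+1}/\|x_n\|$ is therefore uniformly bounded and has a uniformly bounded density. Hence $W_n=\log(\|x_{n+1}\|/\|x_n\|)$ has uniformly bounded conditional second moments. For the same reason, $\mathbb P(x_n\notin E\mid\mathcal F_{n-1})\to0$ as $x_{n-1}\to0$.

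Write $\mathbb E[W_n\mid\mathcal F_n]=\Phi(x_n)$. The function $\Phi$ is bounded. Since $m\ge h(1)>0$, (29) gives
$$\Phi(x)\ge L_0(g'(x)/\beta)-C_2\sigma-o(1)\qquad(x\in E,\ x\to0),$$
where $C_2$ depends only on $\beta$. Lemma 3 and the bound $\|g(x)\|\le4\|x\|^2$ now yield

$$\mathbb E[\Phi(x_n)\mid\mathcal F_{n-1}]\ge\Lambda-C_2\sigma-o(1)\qquad(x_{n-1}\to0).\tag{30}$$

Both $W_n-\Phi(x_n)$ and $\Phi(x_n)-\mathbb E[\Phi(x_n)\mid\mathcal F_{n-1}]$ are martingale difference sequences with bounded variances. By the strong law of large numbers, their averages tend to zero almost surely. Hence (30) implies that, almost surely on $\{x_n\to0\}$,
$$\liminf_{n\to\infty}\frac1n\log\|x_n\|\ge\Lambda-C_2\sigma.$$
This proves (b). If $\beta>\beta_d$ we may take $q>1$, and then the inequality in (b) is incompatible with $x_n\to0$. □

**Remark 3.** By (6), Theorem 4 applies in every dimension when $\beta\le1/\sqrt3$. By Theorem 5, no larger constant works in all dimensions. Theorem 4 gains something even for $\beta<1/2$, since $q_d(\beta)$ is smaller than the rate $\beta/(1-\beta)$ of Theorem 1. These constants refer to the Euclidean norm, and we make no claim for other norms.

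We close with a smooth example, similar in spirit to the rapidly oscillating function in [1, Example 1].

**Example 2.** Let
$$F(x)=Ax-c+\nu^{-1}H(\nu x),$$
where $A$ is invertible, $H:\mathbb R^d\to\mathbb R^d$ is smooth and bounded, and $\|A^{-1}H'(x)\|\le\beta<\beta_d$ for all $x$. Any Lipschitz constant of $F'$ grows in proportion to $\nu$ unless $H$ is constant. For large $\nu$, the Newton–Kantorovich hypothesis can then hold only within distance $O(1/\nu)$ of the solution.

Theorem 3 applies with $x^*=A^{-1}c$, arbitrary $R$, and $\varepsilon=\sup\|A^{-1}H\|/(\gamma\nu)$. The solution lies within $\gamma\varepsilon$ of $x^*$. Fix $x_0$, $K>1$ and $\sigma\le\sigma_0$. Then, with probability at least $1-CK^{-\kappa}$, method (4) comes within $O(1/\nu)$ of the solution in $O(\log\nu)$ steps.

For $\beta=0.6$ the deterministic factor $\beta/(1-\beta)$ is $1.5$, while (5) gives
$$q_1=0.75,\qquad q_2\approx0.906,\qquad q_3\approx0.978,\qquad q_4\approx1.015.$$
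Thus condition (3) with $\beta=0.6$ guarantees local convergence of (4), in the sense of Theorem 4, exactly in dimensions one, two and three.
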